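# Cooling and Collapse of δ-Optimal Estimates on Large Test Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes estimate under the δ-divergence, $0<\delta<1$, is studied as a function of the number $N$ of test points which it must predict jointly. For regular models it converges to the prediction of a cold posterior, whose temperature is δ. For neural networks this can fail completely. For a ReLU network with one hidden layer of any width, no biases, $d\ge5$ inputs, one output and Gaussian weights, the limit is the cold posterior if $\delta>1-1/d$. Otherwise it is the zero network, whatever the training data. With hidden biases, or a second hidden layer, the limit is the zero network for every δ. When $3/4<\delta<1-1/d$ and the training set grows like $\log N$, the optimal rule prunes hidden units according to an explicit penalty. The main tool is a bound on the prior mass of small balls in function space, valid uniformly over their centres.

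## 1 Introduction

Zhu and Rohwer [ZR95] proposed that learning rules, those of neural networks in particular, be judged by the posterior mean of

$$D_\delta(p,q):=\frac1{\delta(1-\delta)}\Big(1-\int p^\delta q^{1-\delta}\Big).$$

They showed that the best estimate is the normalised δ-average of $p$ over the posterior. See also [CG99].

Their main example has a curious feature. For a Gaussian with unknown mean and variance, the conjugate posterior has two sample sizes $n_k,m_k$. The δ-optimal estimate [ZR95, Theorem 4.1] is a $t$ distribution which depends on $n_k,m_k,\delta$ only through $n_k/\delta$ and $m_k/\delta$. It is the ordinary Bayesian prediction with all the evidence counted $1/\delta$ times. The same Gaussian integral shows that this remains true when any number of future points are predicted jointly.

There is no reason for the number of points to be irrelevant in other models. We therefore ask: *what does the δ-optimal rule learn when it is judged on a large test set?* The question is invisible for conjugate Gaussians. It is also invisible at $\delta=0$ and $\delta=1$, where the estimates for different test sizes are marginals of one another in every model.

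Several lines of work are close to ours.

- Dependence on the horizon has been studied for minimax prediction [BGH+13], and noted for averages of order greater than one [BG22].
- The optimal error is a function of Sibson's information [Sib69]. Asymptotics of this and similar quantities are known for regular models [CB90, GML11, YAV18]. For the additive Gaussian channel it has been related to Rényi entropy and information dimension [MDC26].
- For Shannon information, [HO97] gives bounds valid in arbitrary models. Our Theorem 2.2 follows their pattern.
- Singular learning theory [Wat09] describes the evidence at a fixed true distribution. Integrability of the image of a smooth measure under an analytic map is treated in [GHS22].
- Cold posteriors are widely used for empirical reasons [WRV+20].

To our knowledge, the limit of the estimate itself has not been determined for any neural network. The difficulty is that the estimate averages over true distributions, and those which matter may approach the singularities as $N$ grows. Asymptotics at a fixed point are then insufficient, and a ReLU network is not analytic.

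In §2 we show that the estimate behaves as a mixture over an "effective posterior", and find its limit for regular models. The uniform estimates needed for networks are proved in §3. The main results are in §4, and their scope is discussed in §5.

## 2 General Theory

### 2.1 The effective posterior

Let $\{p_w:w\in W\}$ be a jointly measurable family of positive densities on a sample space $Y$. Let $P$ be the posterior on $W$ given the training data.

**Notation.** Fix $\delta\in(0,1)$ and put $r:=1/\delta$, $s:=r-1$, so that $\delta s=1-\delta$. For a test set $y^N\in Y^N$ write $p_w^N:=\prod_j p_w(y_j)$, and denote expectation under $p_w^N$ by $\langle\cdot\rangle_w$. Put $\varepsilon:=N^{-1/2}$ and

$$K(p,q):=\int p\log\frac pq,\qquad \eta(w,v):=1-\int\sqrt{p_wp_v}.$$

The letters $c,C$ denote positive constants which may change from line to line.

**Definition 2.1 (Estimate for a test set)** The δ-estimate $q_N$ is the density on $Y^N$ which minimises $\int D_\delta(p_w^N,q)\,P(dw)$.

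By [ZR95, Theorem 2.3], or directly by Hölder's inequality,

$$q_N=\frac1{Z_N}\Big(\int (p_w^N)^\delta P(dw)\Big)^r,\tag{2.1}$$

where $Z_N\in(0,1]$ is the normalising constant. The error of $q_N$ is $(1-Z_N^\delta)/(\delta(1-\delta))$.

**Definition 2.2 (Effective posterior)** Let

$$\Lambda_N:=\int\big(p_v^N/p_w^N\big)^\delta P(dv),\qquad T_N(w):=\langle\Lambda_N^s\rangle_w .$$

The effective posterior is $P_N(dw):=T_N(w)P(dw)/Z_N$.

**Theorem 2.1 (Representation)** *$P_N$ is a probability measure. For $\ell\le N$, the marginal $q_{N,\ell}$ of $q_N$ on $\ell$ test points satisfies*

$$K\Big(q_{N,\ell},\int p_w^\ell\,P_N(dw)\Big)\le\frac{r\log(1/Z_N)}{\lfloor N/\ell\rfloor}.$$

**Proof:** Let $Q_0:=P(dw)\,p_w^N$ and $Q:=\Lambda_N^sQ_0/Z_N$. Since

$$p_w^N\Lambda_N^s=(p_w^N)^\delta\Big(\int(p_v^N)^\delta P(dv)\Big)^s,$$

the marginals of $Q$ are $q_N$ and $P_N$. Jensen's inequality gives $\langle\Lambda_N^r\rangle_w\le1$, and then

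$$K(Q,Q_0)=s\int\log\Lambda_N\,dQ-\log Z_N\le s\log\int\Lambda_N\,dQ-\log Z_N\le r\log\frac1{Z_N}.$$

By the chain rule this also bounds the $P_N$-average of $K(Q(\cdot|w),p_w^N)$. We finish as in [Csi84]. The divergence from a product measure is at least the sum of the divergences on disjoint blocks. There are $\lfloor N/\ell\rfloor$ blocks of length $\ell$, with equal laws by exchangeability. Convexity of $K$ then allows $w$ to be integrated out. □

Whenever $Z_N$ decays at most polynomially, $q_N$ therefore predicts any $o(N/\log N)$ test points asymptotically as a Bayesian with posterior $P_N$ would.

### 2.2 Bounds for arbitrary models

Fix θ with $\max(1,s)<\theta<r$, and put

$$\gamma:=\frac{2\min(\theta\delta,1-\theta\delta)}\theta,\qquad U_N(w):=\int e^{-\gamma N\eta(w,v)}P(dv).$$

**Theorem 2.2** *For any finite measure $P$ we have $\langle\Lambda_N^\theta\rangle_w^{1/\theta}\le U_N(w)$, and*

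$$e^{-1}P\{v:K(p_w,p_v)\le1/N\}^s\le T_N(w)\le U_N(w)^s.\tag{2.2}$$

**Proof:** The function $\alpha\mapsto\int p_v^\alpha p_w^{1-\alpha}$ is log-convex, with values $1,1-\eta,1$ at $\alpha=0,\frac12,1$. On $[0,1]$ it is therefore at most $e^{-2\min(\alpha,1-\alpha)\eta}$. Taking $\alpha=\theta\delta$ and applying Minkowski's integral inequality gives the first assertion. The upper bound in (2.2) follows since $s<\theta$.

Let $B$ be the set in (2.2), and suppose $P(B)>0$. Restricting $\Lambda_N$ to $B$ and applying Jensen's inequality gives $\langle\log\Lambda_N\rangle_w\ge\log P(B)-\delta$. Finally $T_N\ge\exp(s\langle\log\Lambda_N\rangle_w)$. □

**Corollary 2.3 (Atoms)** *Let $\alpha(w):=P\{v:p_v=p_w\}$. Unless $\alpha=0$ almost everywhere, $Z_N$ has a positive limit, and $P_N$ converges in total variation to the normalisation of $\alpha^sP$.*

**Proof:** We have $\Lambda_N\ge\alpha(w)$ almost surely, while $1\ge U_N(w)\downarrow\alpha(w)$. So $T_N\to\alpha^s$ boundedly. □

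### 2.3 Regular models

Let $W$ be a manifold of dimension ν, with Fisher information $I(w)$. Let $J:=\sqrt{\det I}\,dw$ be the Jeffreys measure, and $\varphi:=dP/dJ$.

**Definition 2.3 (Regular point)** A point $w$ is regular if $P$ has a continuous density near $w$, the model is differentiable in quadratic mean at $w$ with $I(w)$ nonsingular, and

$$\lim_{R\to\infty}\limsup_{N\to\infty}\ \varepsilon^{-\nu}\int_{v\notin B(w,R\varepsilon)}e^{-\gamma N\eta(w,v)}P(dv)=0,\tag{2.3}$$

where the ball is taken in a chart at $w$.

**Theorem 2.4 (Cooling)** *Suppose that $P$-almost every point is regular, and that $\sup_N(\varepsilon^{-\nu}U_N)^s$ is $P$-integrable. Then*

$$\varepsilon^{-\nu s}Z_N\to(2\pi)^{\nu s/2}\delta^{-\nu r/2}\int\varphi^r\,dJ,$$

*and $P_N$ converges in total variation to the cold posterior $P_\infty\propto\varphi^{1/\delta}J$.*

**Proof:** Let $w$ be regular and put $v=w+\varepsilon z$. By local asymptotic normality [vdV98, Theorem 7.2], for each $z$,

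$$\log(p_v^N/p_w^N)=z\cdot\Delta_N-\tfrac12z\cdot Iz+o_P(1),$$

where $\Delta_N$ converges in law to $\Delta\sim\mathcal N(0,I(w))$. The variable $(p_v^N/p_w^N)^\delta$ has $r$th moment one. So on any event of the form $|\Delta_N|\le C$ it differs from $\exp(\delta z\cdot\Delta_N-\frac\delta2z\cdot Iz)$ by a term tending to zero in $L^1$, boundedly for $|z|\le R$. We may thus integrate over $|z|\le R$.

Theorem 2.2, applied to the restriction of $P$, bounds the $L^\theta$ norm of the rest of $\varepsilon^{-\nu}\Lambda_N$ by the expression in (2.3). Hence $\varepsilon^{-\nu}\Lambda_N$ is bounded in $L^\theta$ and converges in law to

$$\varphi(w)\,(2\pi/\delta)^{\nu/2}\exp\big(\tfrac\delta2\Delta\cdot I^{-1}\Delta\big).$$

The $s$th moments converge because $s<\theta$. Since $\Delta\cdot I^{-1}\Delta$ is $\chi^2_\nu$ and $1-\delta s=\delta$,

$$\varepsilon^{-\nu s}T_N(w)\to(2\pi)^{\nu s/2}\delta^{-\nu r/2}\varphi(w)^s .$$

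Both assertions follow by dominated convergence, as $\varphi^sP=\varphi^rJ$. □

For the Gaussian with mean μ and precision $h$, in the notation of [ZR95],

$$\varphi\propto h^{m_k/2}\exp\Big(-\frac{n_kh}2(\mu-a_k)^2-\frac{m_kh}{2b_k}\Big).$$

Raising this to the power $1/\delta$ divides both sample sizes by δ. The feature noted in §1 is thus an exact instance of a general limit.

## 3 ReLU Networks and Their Priors

### 3.1 The model

An observation is now a pair $(x,y)$. The input $x$ is uniform on the unit sphere $S^n\subset\mathbb R^{n+1}$. The output $y\in\mathbb R^m$ is $f_w(x)$ plus standard Gaussian noise, where

$$f_w(x):=\sum_{i=1}^Ha_i\,(u_i\cdot x)_+,\qquad a_i\in\mathbb R^m,\quad u_i\in S^n.\tag{3.1}$$

The width $H\ge1$ is arbitrary. **We assume $n>3m$.**

Under the prior Π all the $a_i$ and $u_i$ are independent, and the $u_i$ are uniform. The $a_i$ have a bounded, continuous, positive density with all moments finite. This includes units $\alpha(\beta\cdot x)_+$ with independent centred spherical Gaussian weights. In that case $a=|\beta|\alpha$, whose density is bounded and continuous because $|\beta|^{-m}$ is integrable.

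We discard the null set where two directions are parallel, and identify networks which differ by a permutation of units. Then $W$ is a manifold of dimension $\nu=H(n+m)$. A training set of size $k$ gives

$$P\propto e^{-S}\Pi,\qquad S(w):=\frac12\sum_{l=1}^k|y_l-f_w(x_l)|^2 .$$

**Notation.** Let $\|\cdot\|$ be the $L^2$ norm under the input distribution, so that $K(p_w,p_v)=\frac12\|f_w-f_v\|^2$. Let $|w|:=\sum_i|a_i|$, which bounds both $f_w$ and its Lipschitz constant. Let dist be the geodesic distance on the projective space $S^n/\pm$, and

$$t_i:=\min\Big\{1,\min_{j\ne i}\operatorname{dist}(u_i,u_j)\Big\},\qquad F_w(\varepsilon):=\varepsilon^{Hm}\prod_i\min\Big\{1,\frac{\varepsilon}{|a_i|\,t_i^{3/2}}\Big\}^n .$$

The weights of a second network $v$ are written $a_j',u_j'$. Constants may depend on $n,m,H,\delta,\Pi$. They depend on $w$ only when so marked.

### 3.2 Prior mass of small balls

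In this subsection ε is any positive number. We shall read the weights from the function by means of localised tests, much as sources are located in super-resolution [CF14].

Say that a smooth function χ on $S^n/\pm$ has *scale* $t\le1$ if it is supported in a ball of radius $t$, and its derivatives of each order $j\le n+3$ are bounded by $Ct^{-j}$.

**Lemma 3.1** *If χ has scale $t$, then*

$$\Big|\sum_ja_j'\chi(u_j')-\sum_ia_i\chi(u_i)\Big|\le Ct^{-3/2}\|f_v-f_w\| .$$

**Proof:** The operator $g\mapsto\int(u\cdot x)_+g(x)\,dx$ multiplies spherical harmonics of even degree $l$ by a number $\lambda_l$ with $|\lambda_l|\asymp(1+l)^{-(n+3)/2}$ [Bac17, Appendix D.2]. So χ is the image of some $g$ whose $L^2$ norm is at most $C$ times the Sobolev norm of χ of order $(n+3)/2$.

The Sobolev norms of orders $0$ and $n+3$ are at most $Ct^{n/2}$ and $Ct^{-n/2-3}$. By Cauchy–Schwarz, $\|g\|\le Ct^{-3/2}$. The left side of the lemma is $|\int(f_v-f_w)g|$. □

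**Theorem 3.2 (Uniform small balls)** *For all $w\in W$ and $\varepsilon>0$,*

$$\Pi\{v:\|f_v-f_w\|\le\varepsilon\}\le CF_w(\varepsilon).$$

**Proof:** Call unit $i$ of $w$ *visible* if $|a_i|t_i^{3/2}\ge L\varepsilon$, where the constant $L\ge1$ is chosen below. Let $\|f_v-f_w\|\le\varepsilon$.

*Clusters.* Let $i$ be visible. Among the $H+1$ radii $4^{-2}t_i,\dots,4^{-H-2}t_i$ there is one, $\tau_i$, for which no $u_j'$ satisfies $\tau_i\le\operatorname{dist}(u_j',u_i)<4\tau_i$. The units of $v$ at distance less than $\tau_i$ from $u_i$ form the *cluster* of $i$. The balls of radius $4\tau_i$ about the visible $u_i$ are disjoint, and each contains only one direction of $w$.

Take normal coordinates $z$ centred at $u_i$. Label the cluster $1,\dots,p$, with positions $z_j$, so that $|z_1|$ is smallest. Let χ be a cutoff equal to 1 for $|z|\le\tau_i$ and to 0 for $|z|\ge4\tau_i$. Lemma 3.1, applied to χ and to the components of $\chi z/\tau_i$, gives

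$$\Big|\sum_{j\le p}a_j'-a_i\Big|\le C_1\varepsilon t_i^{-3/2},\qquad\Big|\sum_{j\le p}a_j'\otimes z_j\Big|\le C_1\varepsilon t_i^{-1/2}.\tag{3.2}$$

Choose $L\ge2C_1$. Then the cluster is not empty, and its total weight $M:=\sum_{j\le p}a_j'$ satisfies $|M|\ge|a_i|/2$.

The number of possible radii, clusters and labellings is bounded in terms of $H$, so we may fix them. Since Π has bounded density, it suffices to bound a volume.

*Volume of a cluster.* Put $e_j:=z_j-z_1$, and $\rho_j:=\min_{l<j}|e_j-e_l|$ for $j\ge2$. Then $\rho_j\le|z_j-z_1|\le2|z_j|<2\tau_i$. Fix a smooth radial bump ψ, supported in the open unit ball, with $\psi(0)=1$.

The function $\psi(2(z-z_j)/\rho_j)$ vanishes at $z=0$, at $z_l$ for $l<j$, and for $|z|\ge2\tau_i$. Lemma 3.1 therefore gives

$$\Big|a_j'+\sum_{j<l\le p}a_l'\,\psi\big(2(e_l-e_j)/\rho_j\big)\Big|\le C\varepsilon\rho_j^{-3/2},\qquad2\le j\le p.\tag{3.3}$$

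These constraints involve neither $z_1$ nor $a_1'$. Use $z_1,e_2,\dots,e_p,a_1',\dots,a_p'$ as variables, and integrate in the following order.

1. The second part of (3.2) bounds $|M\otimes z_1+\sum_ja_j'\otimes e_j|$. It confines $z_1$ to a ball of radius $C\varepsilon t_i^{-1/2}/|a_i|$.
2. The first part confines $a_1'$ to a ball of radius $C\varepsilon t_i^{-3/2}$.
3. By (3.3), each of $a_2',\dots,a_p'$ in turn is confined to a ball of radius $C\varepsilon\rho_j^{-3/2}$.
4. Each of $e_p,\dots,e_2$ in turn contributes $\int_{|e_j|\le1}\rho_j^{-3m/2}de_j\le C$, because $3m/2<n$.

The volume of the cluster is thus at most

$$C\varepsilon^{pm}\,t_i^{-(3m+n)/2}(\varepsilon/|a_i|)^n\le C\varepsilon^{pm}\Big(\frac\varepsilon{|a_i|t_i^{3/2}}\Big)^n .$$

*Remaining units.* Order the units of $v$ which belong to no cluster. For such a unit let $\rho_j$ be the least of 1, its distances to the earlier remaining units, and its distances to all the $u_i$.

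A bump of radius $\rho_j/2$ at $u_j'$ misses all of these points. It also stays at distance at least $2\tau_i$ from each visible $u_i$, so it misses every cluster. We obtain a triangular system like (3.3), involving only the remaining units. Steps 3 and 4 give a factor $C\varepsilon^m$ for each of them.

The different groups of constraints involve disjoint variables, so the volumes multiply. Each invisible unit has a factor at least $L^{-n}$ in the product defining $F_w$, and these factors are absorbed in $C$. □

Call $w$ *generic* if $\sum_{i\in E}a_i\otimes u_i\ne0$ for every nonempty set $E$ of units. Almost every $w$ is generic.

**Corollary 3.3** *Let $w$ be generic. If $\|f_v-f_w\|$ is sufficiently small, the distance from $v$ to $w$ in $W$ is at most $C_w\|f_v-f_w\|$.*

**Proof:** Let $\|f_v-f_w\|\le\varepsilon$. For small ε all $H$ units are visible, so each cluster has exactly one member. By (3.2), after relabelling,

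$$|a_i'-a_i|+|u_i'-\sigma_iu_i|\le C_w\varepsilon$$

for some signs $\sigma_i$. The odd part of $f_w$ is $\frac12\sum_ia_i(u_i\cdot x)$. Comparing odd parts gives $|\sum_i(1-\sigma_i)a_i\otimes u_i|\le C_w\varepsilon$. For small ε this forces every $\sigma_i=1$. □

### 3.3 Consequences for the effective posterior

We return to $\varepsilon=N^{-1/2}$.

**Lemma 3.4** *For every $A>0$,*

$$\int e^{-\gamma N\eta(w,v)}\Pi(dv)\le CF_w(\varepsilon)+C_AN^{-A}(1+|w|)^{nA}.$$

*For a fixed training set, every generic $w$ is regular.*

**Proof:** Let $g:=f_v-f_w$. Then

$$\eta=\int\big(1-e^{-|g|^2/8}\big)dx\ge c\int\min(|g|^2,1)\,dx.$$

If $\sup|g|\le1$, this is $c\|g\|^2$. Otherwise $|g|\ge\frac12$ on a cap of radius $1/(2(|w|+|v|))$, and $\eta\ge c(|w|+|v|)^{-n}$. In either case

$$e^{-\gamma N\eta}\le e^{-c\|g\|^2/\varepsilon^2}+C_AN^{-A}(|w|+|v|)^{nA}.\tag{3.4}$$

Integrate the first term over the shells $j\varepsilon\le\|g\|<(j+1)\varepsilon$, using Theorem 3.2 and $F_w((j+1)\varepsilon)\le(j+1)^\nu F_w(\varepsilon)$. Integrate the second using the moments of Π. This proves the inequality.

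The map $w\mapsto f_w(x)$ is locally Lipschitz, uniformly in $x$, and at a given $w$ it is differentiable for almost all $x$. By dominated convergence the model is differentiable in quadratic mean. Its Fisher form is the squared $L^2$ norm of the derivative of $f_w$, which is nonsingular at generic $w$ by Corollary 3.3.

The same corollary shows that, for large $N$, $v\notin B(w,R\varepsilon)$ implies $\|g\|\ge c_wR\varepsilon$. Only the shells with $j+1\ge c_wR$ then contribute to (2.3). Since $P\le C\Pi$ and $F_w(\varepsilon)\le C_w\varepsilon^\nu$, condition (2.3) follows from (3.4) with $2A>\nu$. □

**Lemma 3.5** *For $|w|\le B$,*

$$\Pi\{v:\ \sup|f_v-f_w|\le\varepsilon,\ |v|\le B+1\}\ge c_B\,\varepsilon^{Hm}\prod_i(1+|a_i|/\varepsilon)^{-n}.$$

**Proof:** The set contains all $v$ with $|a_i'-a_i|\le\varepsilon/(2H)$ and $|u_i'-u_i|\le\varepsilon/(2H(|a_i|+\varepsilon))$ for every $i$. □

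**Lemma 3.6** *If $0<\sigma<1/3$, then $\prod_it_i^{-3n\sigma/2}$ is Π-integrable.*

**Proof:** Join each direction to its nearest neighbour. Almost surely this graph is a forest, and each edge is used at most twice. So the product is bounded by a sum, over all forests, of products over edges of $\min\{1,\operatorname{dist}\}^{-3n\sigma}$. Integrate out the leaves one at a time, using $3n\sigma<n$. □

## 4 Optimal Estimates for Networks

### 4.1 When the training set is fixed

Denote by $p_0$ the distribution of the zero network, under which the output is pure noise. Put

$$\delta_c:=\frac n{n+m}.$$

For $d$ inputs and one output, $\delta_c=1-1/d$, and the assumption $n>3m$ reads $d\ge5$.

**Theorem 4.1 (Critical divergence)** *Consider the network (3.1), with any width and any fixed training set. As $N\to\infty$ the following hold.*

1. *If $\delta>\delta_c$, then $Z_N\asymp N^{-\nu s/2}$, with the constant given in Theorem 2.4, and $P_N\to P_\infty$ in total variation.*
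2. *If $\delta=\delta_c$, then $Z_N\asymp N^{-Hmr/2}(\log N)^H$, and $P_N\{|w|>\xi\}=O(1/\log N)$ for every $\xi>0$.*
3. *If $\delta<\delta_c$, then $Z_N\asymp N^{-Hmr/2}$, and $\sqrt N|w|$ is bounded in probability under $P_N$.*

*For each $\ell$, the estimate $q_{N,\ell}$ converges in total variation to $\int p_w^\ell P_\infty(dw)$ in the first case, and to $p_0^\ell$ in the other two.*

**Proof:** Constants may now depend on the training set. The density $dP/d\Pi$ is bounded above, and it is bounded away from zero on bounded sets. Note that $\delta>\delta_c$ means $ns<m$, and that $m/n<1/3$.

Suppose $ns<m$. Lemma 3.4, with $2A\ge\nu$, gives

$$(\varepsilon^{-\nu}U_N)^s\le C\prod_i|a_i|^{-ns}t_i^{-3ns/2}+C(1+|w|)^{nAs}.$$

The amplitudes and directions are independent under Π. The right side is integrable by Lemma 3.6 and because $ns<m$. So Theorem 2.4 applies.

Suppose $ns\ge m$. Put $\kappa_N:=\varepsilon^m\log N$ if $ns=m$, and $\kappa_N:=\varepsilon^m$ otherwise. Theorem 2.2 and Lemma 3.5 give

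$$Z_N\ge c\,\varepsilon^{Hms}\Big(\int_{|a|\le1}(1+|a|/\varepsilon)^{-ns}da\Big)^H\ge c\,\varepsilon^{Hms}\kappa_N^H.\tag{4.1}$$

For the upper bound take $\sigma:=s$ if $ns=m$, and otherwise choose $m/n<\sigma<\min(s,1/3)$. The minima in $F_w$ are at most one, so their exponent $ns$ may be lowered to $n\sigma$. Each minimum is also at most $2t_i^{-3/2}/(1+|a_i|/\varepsilon)$. Hence

$$T_N(w)\le C\varepsilon^{Hms}\prod_it_i^{-3n\sigma/2}(1+|a_i|/\varepsilon)^{-n\sigma}+C_AN^{-As}(1+|w|)^{nAs}.\tag{4.2}$$

For large $A$ the integral of the last term is negligible beside (4.1). Integrate out the directions by Lemma 3.6. Each amplitude then contributes

$$\int(1+|a|/\varepsilon)^{-n\sigma}\,\Pi(da)\le C\kappa_N,\tag{4.3}$$

so (4.1) is the true order of $Z_N$.

If $ns=m$, the part of (4.3) with $|a|>\xi/H$ is $O(\varepsilon^m)=O(\kappa_N/\log N)$. If $ns>m$, the part with $|a|>R\varepsilon$ is at most $CR^{m-n\sigma}\kappa_N$. Dividing by (4.1) and summing over the units proves cases 2 and 3.

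In every case $\log(1/Z_N)=O(\log N)$. The last assertion follows from Theorem 2.1, Pinsker's inequality and $K(p_w^\ell,p_0^\ell)\le\ell|w|^2/2$. □

We note some consequences.

- The threshold does not depend on the width, the prior variances or the data. The Hellinger loss, $\delta=\frac12$, is always on the collapsing side.
- In cases 1 and 3 the proof allows any $\ell=o(N/\log N)$, in the sense that the total variation distance tends to zero.
- The derivative of $f_w$ in $u_i$ is proportional to $a_i$, so $\sqrt{\det I}$ contains the factor $\prod_i|a_i|^n$. The cold posterior thus has the factor $\prod_i|a_i|^{-ns}$. Collapse begins exactly when this posterior becomes improper.

For richer architectures there is no cold phase at all.

**Corollary 4.2** *Consider a fully connected ReLU network of any finite size, with inputs on a sphere, independent Gaussian parameters, Gaussian output noise, and a linear output layer without bias. Suppose it has biases in its hidden units, or at least two hidden layers. Then $q_{N,\ell}\to p_0^\ell$ in total variation for every $\delta\in(0,1)$, every $\ell$ and every training set.*

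**Proof:** With positive prior probability the last hidden layer vanishes identically. With one hidden layer, this happens when all its biases are sufficiently negative. With several, it happens when all the parameters entering the last one are negative.

If that layer does not vanish, then conditionally on the hidden weights the output function is a nonzero centred Gaussian element of $L^2$, and has no atoms. So $p_0$ is the only atom of the prior, and hence of the equivalent posterior. Apply Corollary 2.3 and Theorem 2.1. □

### 4.2 When the training set grows

A sufficiently large training set should be able to keep a unit alive. The next theorem gives the price, for the network (3.1). Define

$$E_N(w):=S(w)+(\delta_c-\delta)(n+m)\sum_{i=1}^H\log\big(1+\sqrt N|a_i|\big).$$

**Theorem 4.3 (Pruning)** *Let $3/4<\delta<\delta_c$. Let the training set depend on $N$, with $k+\sum_l|y_l|^2=O(\log N)$. Then $\log(1/Z_N)=O(\log N)$, and for every $B>0$,*

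$$P_N\Big\{E_N(w)\le\inf_{|v|\le B}E_N(v)+(H+\nu)\log\log N\Big\}\to1 .$$

**Proof:** Replace $P$ by the unnormalised measure $e^{-S}\Pi$. This leaves $P_N$ unchanged and can only decrease $Z_N$. We shall use

$$rE_N(w)=rS(w)+(ns-m)\sum_i\log(1+|a_i|/\varepsilon),\tag{4.4}$$

$$|S(v)-S(w)|\le C(1+|w|+|v|)\,\log N\,\sup|f_v-f_w|.\tag{4.5}$$

Choose $w^*$ with $|w^*|\le B$ such that $E_N(w^*)$ is within 1 of the infimum $E^*$. Consider the set of $w$ with

$$|a_i-a_i^*|\le(|a_i^*|+\varepsilon)/\log N,\qquad|u_i-u_i^*|\le1/\log N .$$

Its prior mass is at least $c(\log N)^{-\nu}\prod_i(|a_i^*|+\varepsilon)^m$. By (4.5), $S=S(w^*)+O(1)$ on this set, and on the neighbourhoods of its points used in Lemma 3.5. Theorem 2.2 and (4.4) give

$$Z_N\ge c(\log N)^{-\nu}\varepsilon^{Hmr}e^{-rE^*}.\tag{4.6}$$

Comparison with the zero network shows that $E^*=O(\log N)$. This proves the first assertion. It also lets us ignore terms smaller than every power of $N$, which we call negligible.

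Fix $0<\beta<1/(3n+4)$. The prior mass of $|w|>N^\beta$ is negligible. Let $|w|,|v|\le N^\beta$. If $\sup|f_v-f_w|\ge N^{-2\beta}$, then $|f_v-f_w|\ge N^{-2\beta}/2$ on a cap of radius $N^{-3\beta}/4$. In that case $\eta\ge cN^{-(3n+4)\beta}$, and $e^{-\gamma N\eta}$ is negligible. Otherwise $|S(v)-S(w)|=o(1)$ by (4.5).

Lemma 3.4 now gives $U_N(w)\le Ce^{-S(w)}F_w(\varepsilon)$ for $|w|\le N^\beta$, up to a negligible term. Bound $F_w^s$ as in (4.2), with $\sigma=s<1/3$, and use (4.4). Up to a negligible term, for any λ,

$$Z_NP_N\{E_N>\lambda\}\le C\varepsilon^{Hms}e^{-r\lambda}\int\prod_i\frac{t_i^{-3ns/2}}{(1+|a_i|/\varepsilon)^m}\,d\Pi\le C\varepsilon^{Hmr}(\log N)^He^{-r\lambda}.$$

Take $\lambda=E^*+(H+\nu)\log\log N$ and divide by (4.6). The result is $O((\log N)^{-s(H+\nu)})$. □

A unit with amplitude of order $N^{-1/2}$ costs $O(1)$ in $E_N$. A unit with amplitude of order one costs

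$$(\delta_c-\delta)\,\frac{n+m}2\log N+O(1).$$

This is Schwarz's penalty [Sch78] for its $n+m$ parameters, multiplied by $\delta_c-\delta$. The sample size which appears in it is that of the *test* set.

## 5 Conclusions and discussions

On a large test set the index δ acts as a temperature. For regular models this gives a decision problem for which a cold posterior is asymptotically the Bayes rule, with prior and likelihood both correct. The tempering is taken relative to the Jeffreys measure, so it is invariant under changes of parameters.

The Gaussian calculations of [ZR95] suggest that δ moves the estimate gradually between averaging and optimising. For networks on large test sets there is instead a sharp transition. By Theorem 2.2, each distribution is reweighted by a power of the posterior mass of those which the test set cannot distinguish from it. Near a network with silent units this mass is unusually large, and for $\delta\le\delta_c$ it outweighs any fixed amount of data. The collapse may require a very large test set, since in Theorem 4.3 it is $\log N$ which competes with the training error.

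Some restrictions remain. The conditions $n>3m$ and, in Theorem 4.3, $\delta>3/4$ come from Lemma 3.6, which counts a close pair of units twice. We do not claim that they are necessary. We have also not found the threshold for smooth activations such as tanh. The results of §2 do not depend on the activation, but Lemma 3.1 relies on the kink of the ReLU.
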